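# On the Optimal Cost of an Accelerated Step in Deterministic Empirical Risk Minimization with Losses Polynomial in the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated versions of Local Polynomial Interpolation-based Gradient Descent (LPI-GD) minimize a smooth, strongly convex empirical risk with $\tilde O(\sqrt\sigma\,m^d\log(1/\varepsilon))$ oracle calls. Here $\sigma$ is the condition number, $d$ is the data dimension, and $m^d$ is the size of a grid. We ask how far a deterministic method can reduce the factor $m^d$. Fix a degree $l\ge1$ and a margin between the samples and the boundary of the data cube. Let $N^\star=d^{l-1}$ for $l\ne3$, and $N^\star=d$ for $l=3$. When the parameter dimension is large, we prove that $\Omega(N^\star\sqrt\sigma\log(1/\varepsilon))$ calls are necessary for losses that are polynomials of degree $l$ in the data, even if every point of the cube may be queried. The bound is attained on these losses (for $l=3$, when $\sigma\ge d^2$ and $\varepsilon$ is small). The optimal cost of a step thus has order $1,d,d,d^3,d^4,\dots$, and the jump at degree four comes from nonnegative polynomials that are not sums of squares. For Hölder losses of order $\eta\in(l,l+1]$, we achieve the same coefficient of $\sqrt\sigma$, times $\log\sigma$ if $l=3$. The grid then enters only through an additive term that is polylogarithmic in $\sigma$.

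## I. Introduction

Many learning and control tasks are posed as Empirical Risk Minimization (ERM). Given samples $\mathcal D=\{x^{(i)}:i\in[n]\}\subset[h',1-h']^d$ and a loss $f:[0,1]^d\times\mathbb R^p\to\mathbb R$, the problem is
$$F^\star=\min_{\theta\in\mathbb R^p}\Big[F(\theta)\triangleq\frac1n\sum_{i=1}^nf(x^{(i)};\theta)\Big].$$
*We count the gradient evaluations needed to find $\hat\theta$ with $F(\hat\theta)-F^\star\le\varepsilon$.*

For smooth and strongly convex losses, the fast gradient method [4] uses $O(n\sqrt\sigma\log(1/\varepsilon))$ evaluations. Jadbabaie, Makur and Shah [1] showed that the factor $n$ can be avoided when the gradient is $\eta$-Hölder in the data. Their method, LPI-GD, queries a grid of $m^d$ virtual samples and fits local polynomials of degree $l=\lceil\eta\rceil-1$. Trimbach, Nguyen and Uribe [2] accelerated it and stated the complexity $\tilde O(\sqrt\sigma\,m^d\log(1/\varepsilon))$. They regard $m^d$ as the unavoidable price of an accurate gradient at every step. Lee, Lu and Makur [3] recently improved the dependence on $d$ by piecewise interpolation. All these methods use at least $(l+1)^d$ points per step, and these papers prove only upper bounds.

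The closest lower bound is due to Woodworth and Srebro [5], who showed that deterministic methods for general finite sums pay order $n$ calls per accelerated step. Their oracle has no virtual samples, and their components need not depend smoothly on the data. It therefore does not tell us what a step must cost in the model of [1]–[3].

**Table I.** Order of the number of calls per accelerated step for deterministic methods. The last two rows assume large $p$, large $\sigma$ and small $\varepsilon$ (Theorems 4 and 10).

| Degree in the data | $1$ | $2$ | $3$ | $4$ | $l\ge5$ |
|---|---|---|---|---|---|
| Grid of accelerated LPI-GD, at least | $2^d$ | $3^d$ | $4^d$ | $5^d$ | $(l+1)^d$ |
| Optimal for polynomial losses | $1$ | $d$ | $d$ | $d^3$ | $d^{l-1}$ |
| Optimal for sum-of-squares losses | $1$ | $d$ | $d$ | $d^2$ | $d^{\lfloor l/2\rfloor}$ |

Table I summarizes our answer. Define
$$N^\star\triangleq d^{l-1}\quad(l\ne3),\qquad N^\star\triangleq d\quad(l=3).$$
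For fixed $l$ and $h'$, our contributions are the following.

- We prove that deterministic methods need $\Omega(N^\star\sqrt\sigma\log(1/\varepsilon))$ calls on polynomial losses when $p$ is large. The hard data set has at most $N^\star$ samples. On it, no such method beats the full-batch fast gradient method by more than a constant factor.
- We match this bound on polynomial losses, assuming for $l=3$ that $\sigma\ge d^2$ and $\varepsilon$ is small. Under a sum-of-squares condition, and for large $\sigma$ and small $\varepsilon$, the optimal cost drops to $d^{\lfloor l/2\rfloor}$.
- We show that on the whole Hölder class the grid size need not multiply $\sqrt\sigma$. The factor $N^\star$ suffices, times $\log\sigma$ if $l=3$.

Section II states the model and the results we cite. Sections III and IV prove the lower bound. Section V gives the matching methods. Sections VI and VII discuss the results and the questions they leave open.

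**Notation:** Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. The space of polynomials of degree at most $l$ is $\mathcal P_l$. The empirical measure is $\pi$, and $\nu(q)=\int q\,d\nu$. A strongly convex function $\Phi$ has minimizer $\theta_\Phi$ and Bregman divergence $D_\Phi(\theta',\theta)=\Phi(\theta')-\Phi(\theta)-\langle\nabla\Phi(\theta),\theta'-\theta\rangle$. Constants $c,C>0$, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $l$ and $h'$ and may change from line to line. Constants $C_d$ may also depend on $d$ and $\eta$.

## II. Preliminaries

### A. Assumptions

Fix $\eta>1$, $l=\lceil\eta\rceil-1$ and $h'\in(0,1/2)$. We use the assumptions of [1], [2].

1. **Smoothness in the parameter.** For every $x\in[0,1]^d$, the map $\nabla_\theta f(x;\cdot)$ is $L_1$-Lipschitz.
2. **Smoothness in the data.** For every $\theta$, each coordinate $g$ of $\nabla_\theta f(\cdot;\theta)$ is $l$ times differentiable, and $|\nabla^sg(y)-\nabla^sg(y')|\le L_2\|y-y'\|_1^{\eta-l}$ for all multi-indices with $|s|=l$.
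3. **Strong convexity.** For every $x\in[0,1]^d$, the map $f(x;\cdot)$ is $\mu$-strongly convex.

Throughout, $\sigma=L_1/\mu\ge2$, the minimizer of $F$ satisfies $\|\theta^\star\|\le R$, and $0<\varepsilon\le\mu R^2/16$. A method knows these parameters and $\mathcal D$. An oracle call returns $\nabla_\theta f(x;\theta)$ for any chosen $x\in[0,1]^d$ and $\theta\in\mathbb R^p$. Our lower bounds hold even if it also returns $f(x;\theta)$.

A loss is *polynomial* if Assumption 2 holds with $L_2=0$, so that its gradient has degree at most $l$ in $x$. Polynomial losses belong to the class for every $L_2$. A polynomial loss is *sum-of-squares (SOS)* if $x\mapsto D_{f(x;\cdot)}(\theta',\theta)$ is a sum of squares of polynomials for all $\theta,\theta'$. Ridge regression with polynomial features is an example.

### B. Cited Results

**Fact A** (Proposition 2 in [8]). Let $\Phi$ be strongly convex and $L$-smooth. After $K$ steps of the fast gradient method with gradient errors of norm at most $G$,
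$$\Phi(\theta_K)-\min\Phi\le\frac{2L}{(K+1)^2}\Big(\|\theta_0-\theta_\Phi\|+\frac{K(K+1)G}{L}\Big)^2.$$

**Fact B** (restricted invertibility; special case of Theorem 2 in [9]). Let $\Pi$ be an orthogonal projection on $\mathbb R^n$ of rank at least $n/2$. There is a set $S$ of $\lfloor n/8\rfloor$ coordinates such that $\|\Pi v\|^2\ge\|v\|^2/8$ for all $v$ supported on $S$.

**Fact C** ([10]). Let an algebraic set in $\mathbb R^r$ have real dimension $r'$ and be defined by polynomials of degree at most $e$. On this set, $s$ polynomials of degree at most $e$ realize at most $(2e)^r\sum_{j\le r'}\binom sj4^j$ sign patterns.

**Fact D** ([11]). For any $v_1,\dots,v_n\in\mathbb R^r$ there are weights $w_i\ge0$, at most $4r$ of them nonzero, with $\sum v_iv_i^T\preceq\sum w_iv_iv_i^T\preceq9\sum v_iv_i^T$.

## III. The Lower Bound

Call the data *$(N,\lambda)$-resistant* if there is $P\in\mathcal P_l$ with the following two properties.

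- $P=0$ on $\mathcal D$, and $0\le P\le1$ on $[0,1]^d$.
- For any $N$ points of $[0,1]^d$, some $q\in\mathcal P_l$ vanishes at all of them and satisfies $\pi(q)=\lambda$ and $-P\le q\le1$ on $[0,1]^d$.

The next lemma adapts the resisting oracle of [5]. The polynomials $q$ hide the links of a quadratic chain. The polynomial $P$ keeps the loss convex at virtual samples without changing $F$.

**Lemma 1.** *Let the data be $(N,\lambda)$-resistant. Suppose a deterministic method reaches accuracy $\varepsilon$ within $T$ calls on all polynomial losses, and $p\ge3T+2$. Then*
$$T\ge\frac N2\sqrt{\frac{\lambda(\sigma-1)}8}\,\log\frac{\mu R^2}{4\varepsilon}.$$

*Proof.* Put $J=\lfloor T/N\rfloor$, $K=2J+1$ and $\gamma=(L_1-\mu)/8$. Define $\omega\in(0,1)$ by $\omega+1/\omega=2+\mu/(\gamma\lambda)$, and $t_0>0$ by $t_0^2\sum_{r=1}^K\omega^{2r}=R^2$. For orthonormal $v_1,\dots,v_K$, write $t_r=\langle v_r,\theta\rangle$ and set
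$$f(x;\theta)=\frac\mu2\|\theta\|^2+\frac\gamma2\Big[4P(x)\|\theta\|^2+\sum_{r=0}^{K-1}q_r(x)(t_r-t_{r+1})^2+\lambda(1-\omega)t_K^2\Big].\tag{1}$$
The quadratic part of $\sum_r(t_r-t_{r+1})^2+t_K^2$ is at most $4\|\theta\|^2$. If $-P\le q_r\le1$, the quadratic part of the bracket therefore lies between $0$ and $8\|\theta\|^2$. Hence Assumptions 1–3 hold.

Divide the calls into consecutive rounds $0,\dots,J$ of at most $N$ calls, followed by empty rounds up to $K-1$. In round $r$, answer using (1) without its last term and without the summands of index at least $r$. After the round, use resistance to choose $q_r$ vanishing at the points $x$ queried in it. Choose $v_{r+1}$ orthogonal to $v_1,\dots,v_r$, to all parameters queried so far and, if $r\ge J$, to the output $\hat\theta$. These are at most $3T+1$ constraints.

At a query of round $r$ we have $q_r(x)=0$ and $t_s=0$ for $s>r$. The omitted terms thus vanish together with their gradients in $\theta$, and all answers agree with the final loss.

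Since $\pi(P)=0$ and $\pi(q_r)=\lambda$, the stationarity equations of $F$ give $\theta^\star=t_0\sum_{r=1}^K\omega^rv_r$. This vector has norm $R$. The output is orthogonal to $v_r$ for $r>J$, so
$$\varepsilon\ge\frac\mu2t_0^2\sum_{r=J+1}^{2J+1}\omega^{2r}\ge\frac{\mu R^2}4\omega^{2J}.$$
The inequality $2\cosh s\ge2+s^2$ gives $\log(1/\omega)\le\sqrt{\mu/(\gamma\lambda)}$. The claim follows from $T\ge NJ$. ∎

To construct resistant data we change coordinates. Assume $d\ge2l$, and let $b$ be the largest power of two with $lb\le d$. Put $k=l-1$ and $\rho=1/(1-2h')$. Split the first $lb$ coordinates of $(x-\frac12\mathbf 1)/(\frac12-h')$ into blocks $\tilde x_1,\dots,\tilde x_l\in\mathbb R^b$. With a $b\times b$ Hadamard matrix $H$, set
$$z_j=H\tilde x_j/b\quad(j\in[k]),\qquad u=\tilde x_l/\sqrt b.$$
This affine map sends $[0,1]^d$ into $\mathcal B$, the product of $l$ balls of radius $\rho$ in $\mathbb R^b$. Any point whose blocks $z_j$ are standard basis vectors or zero, and which has $\sqrt b\,u\in[-1,1]^b$, is the image of a point of $[h',1-h']^d$. It is therefore enough to use samples of this form and to verify resistance on $\mathcal B$.

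The first construction follows the classical use of squares in lower bounds for cubature [6].

**Lemma 2.** *Let $l\ge2$ and $s=\lfloor l/2\rfloor$. Some set of $b^s$ samples is $(b^s/2,\rho^{-2s}/2)$-resistant, with $P=0$ and every $q$ a sum of squares.*

*Proof.* Let $(z_1,\dots,z_s)$ range over all tuples of basis vectors, with the other blocks zero. Put $\phi=z_1\otimes\dots\otimes z_s$. Given $b^s/2$ points, choose an orthogonal projection $\Pi$ of rank $b^s/2$ that annihilates their values of $\phi$. Then $q=\rho^{-2s}\|\Pi\phi\|^2$ lies in $[0,1]$ on $\mathcal B$. The values of $\phi$ on the data form an orthonormal basis, so $\pi(q)=\rho^{-2s}/2$. ∎

From degree four on, much more can be hidden. Section IV proves the following.

**Proposition 3.** *If $l\ge4$ and $b\ge C$, some set of $b^{l-1}$ samples is $(N,\lambda)$-resistant with $N\ge cb^{l-1}$ and $\lambda\ge c$.*

These results give our main theorem.

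**Theorem 4.** *For every $d$ there is a set of at most $N^\star$ samples with the following property. Every deterministic method that reaches accuracy $\varepsilon$ on all polynomial losses makes, in the worst case, at least*
$$\min\Big\{\frac{p-2}3,\ c\,N^\star\sqrt\sigma\,\log\frac{\mu R^2}{\varepsilon}\Big\}$$
*oracle calls. The hard losses are quadratic in $\theta$. For SOS losses, the same holds with $d^{\lfloor l/2\rfloor}$ in place of $N^\star$.*

*Proof.* For $l\ge2$ and large $d$, note that $b>d/(2l)$. Combine Lemma 1 with Proposition 3 if $l\ge4$. Combine it with Lemma 2 if $l\in\{2,3\}$ or the loss must be SOS.

If $l=1$ or $d\le C$, the factor in front of $\sqrt\sigma$ is bounded, and the classical argument applies. In the proof of Lemma 1, take one sample, $N=\lambda=1$, $P=0$ and $q_r=1$. Choose $v_{r+1}$ just before answering the query of round $r$, and keep the summand of index $r$ in that answer. ∎

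## IV. Resistant Data for Degree at Least Four

We choose the data at random and first construct $P$. We then show that a failure of resistance would allow many samples to be approximately recovered from a tensor of low rank. A counting argument in the spirit of Warren [13] shows that this is unlikely.

Let $\mathcal I=[b]^k$ and $n=b^k$. For $i\in\mathcal I$, put
$$z^{(i)}=(e_{i_1},\dots,e_{i_k}),\qquad x^{(i)}=(z^{(i)},u^{(i)}),$$
where all entries of the vectors $\sqrt b\,u^{(i)}$ are independent and uniform on $[-1,1]$. Let $U\in\mathbb R^{n\times b}$ have rows $u^{(i)}$. Write $z_{[i]}=\prod_jz_{j,i_j}$ and $B(z)=\sum_iz_{[i]}u^{(i)}$, so that $B(z^{(i)})=u^{(i)}$.

A *line in direction $j$* is a set of $b$ indices that agree outside position $j$. We write $i'\sim i$ if $i'$ and $i$ differ in exactly one position.

**Lemma 5.** *With probability at least $1/2$, both of the following hold.*

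*(i) $\|B(z)\|\le C\prod_j\|z_j\|$ for all $z$.*

*(ii) Some $P\in\mathcal P_l$ vanishes on $\mathcal D$ and satisfies $\operatorname{dist}(x,\mathcal D)^2\le P(x)\le C$ on $\mathcal B$.*

*Proof.* For a line $\Lambda$ in direction $j$, let $z_{[\Lambda]}=\prod_{j'\ne j}z_{j',i_{j'}}$, where $i\in\Lambda$. Consider the multilinear forms $\langle B(z),v\rangle$,
$$A_0(z)=\sum_iz_{[i]}\big(\|u^{(i)}\|^2-\tfrac13\big),$$
$$A_j(z,v)=\sum_\Lambda z_{[\Lambda]}\Big(\Big\langle\sum_{i\in\Lambda}z_{j,i_j}u^{(i)},\sum_{i\in\Lambda}v_{i_j}u^{(i)}\Big\rangle-\tfrac13\langle z_j,v\rangle\Big),$$
where $j\in[k]$ and $\Lambda$ runs over the lines in direction $j$.

Fix unit vectors as arguments. The first form is sub-Gaussian with variance proxy $1/b$. Each other form equals $b^{-1}\sum_\alpha\sum_{t=1}^bw_\alpha\xi_{\alpha t}$, where $\sum w_\alpha^2=1$. The $\xi_{\alpha t}$ are independent centered products of two sub-Gaussian variables, so their sub-exponential norms are bounded. By the Hoeffding and Bernstein inequalities [14], each form exceeds $\tau\ge1$ in absolute value with probability at most $2e^{-cb\tau}$.

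The unit sphere has a $1/(2l)$-net of size at most $(4l+1)^b$. The norm of a multilinear form with at most $l$ arguments is at most twice its largest absolute value on such nets. By a union bound, all the forms have norm at most $C$ with probability at least $1/2$. Assume this event, which includes (i).

We now replace $\|B(z)\|^2$, whose degree is too high, by the polynomial of degree at most $l$
$$Y(z)=\sum_{j=1}^kA_j(z,z_j)-(k-1)A_0(z)+\tfrac13\Big(1+\sum_{j=1}^k(\|z_j\|^2-1)\Big).$$
Suppose all blocks other than $z_j$ are basis vectors. Then $A_j(z,z_j)=\|B(z)\|^2-\|z_j\|^2/3$, and $A_{j'}(z,z_{j'})=A_0(z)$ for $j'\ne j$. Hence $Y=\|B\|^2$ at such points. In particular, $Y-\|B\|^2$ and its gradient vanish at every $z^{(i)}$. The norm bounds control its Hessian, so on $\mathcal B$,
$$\big|Y(z)-\|B(z)\|^2\big|\le C\min_i\|z-z^{(i)}\|^2.$$

Next consider the quartic
$$P_0(v)=\sum_{a=1}^bv_a^2\|v-e_a\|^2+(\|v\|^2-1)^2.$$
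It vanishes at the basis vectors and satisfies $P_0(v)\ge\frac14\min_a\|v-e_a\|^2$. To see this, use the first term if $\|v\|\ge1/2$ and the second otherwise. For a large constant $C_1$, put
$$\tilde P=\|u\|^2-2\langle u,B(z)\rangle+Y(z)+C_1\sum_jP_0(z_j).$$
Since $l\ge4$, we have $\tilde P\in\mathcal P_l$. It vanishes on $\mathcal D$, and on $\mathcal B$,
$$\|u-B(z)\|^2+\min_i\|z-z^{(i)}\|^2\le\tilde P\le C.$$
Finally, $\|u-u^{(i)}\|\le\|u-B(z)\|+C\|z-z^{(i)}\|$ by (i). A constant multiple of $\tilde P$ therefore satisfies (ii). ∎

The entries of a tensor $\mathsf T\in(\mathbb R^{lb})^{\otimes l}$ are indexed by ordered $l$-tuples of variables. Let $\mathsf T_i\in\mathbb R^b$ collect the entries at $(z_{1,i_1},\dots,z_{k,i_k},u_t)$ for $t\in[b]$. If $i'\sim i$ differ in position $j$, let $\mathsf T_{ii'}$ be the entry at $(z_{1,i_1},\dots,z_{k,i_k},z_{j,i'_j})$. All these positions are distinct.

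Given $\mathsf T$, numbers $a_i>0$ and a total order $\succ$ on $\mathcal I$, define $W\in\mathbb R^{n\times n}$ and the rows $V_i$ of $V\in\mathbb R^{n\times b}$ by
$$W_{ii}=\sqrt{a_i},\qquad W_{ii'}=\frac{\mathsf T_{ii'}}{\sqrt{a_i}}\ \ \text{if }i'\sim i,\ i'\succ i,\qquad V_i=\frac{\mathsf T_i}{\sqrt{a_i}}.\tag{2}$$
All other entries of $W$ are zero. In the rest of this section, constants do not depend on $\lambda$.

**Lemma 6.** *Assume the conclusions of Lemma 5, and let $1/n\le\lambda\le c$. Let $y_1,\dots,y_N\in\mathcal B$ with $N\le\lambda n$. Suppose no $q\in\mathcal P_l$ vanishing at these points satisfies $\pi(q)=\lambda$ and $-P\le q\le1$ on $\mathcal B$. Then there are a tensor $\mathsf T$ of rank at most $3\lambda n$, numbers $a_i$, an order $\succ$, and a set $S$ of $n/8$ indices such that*
$$\|WU-V\|_F^2\le C\lambda n,\qquad\|Wv\|^2\ge\tfrac1{32}\|v\|^2\ \text{ for all $v$ supported on }S.\tag{3}$$

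*Proof. Step 1: separation.* Let $\mathcal C$ be the convex set of functionals on $\mathcal P_l$ of the form $\sum_jw_j\delta_{y_j}+\nu_+-\nu_-$. Here $w_j\in\mathbb R$, and $\nu_\pm$ are finitely supported nonnegative measures on $\mathcal B$ with $\nu_+(1)+\nu_-(P)\le\lambda$. Note that $0\in\mathcal C$.

If $\pi$ were outside the closure of $\mathcal C$, separation and scaling would give $q$ with $\pi(q)=\lambda>\sup_{\nu\in\mathcal C}\nu(q)$. Varying $w_j$ gives $q(y_j)=0$. Taking $\nu_+=\lambda\delta_y$ gives $q\le1$. Taking $\nu_-=t\delta_y$ with $tP(y)\le\lambda$ gives $q\ge-P$. This contradicts the hypothesis, so $\pi$ lies in the closure.

Finitely many evaluations in $\mathcal B$ span the dual of $\mathcal P_l$, so a sufficiently small residual can be absorbed into $\nu_\pm$. Thus, on $\mathcal P_l$,
$$\sum_jw_j\delta_{y_j}=\pi+\nu_--\nu_+,\qquad\nu_+(1)+\nu_-(P)\le2\lambda.\tag{4}$$

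*Step 2: a tensor of low rank.* Split $\nu_-=\sum_i\nu_i$ by assigning each atom to a nearest sample. Put
$$a_i=1+n\nu_i(1),\qquad\beta_i=n\int(y-x^{(i)})\,d\nu_i(y).$$
The Cauchy–Schwarz inequality and Lemma 5(ii) give
$$a_i\ge1,\qquad\sum_i\|\beta_i\|^2/a_i\le2\lambda n.\tag{5}$$

Apply $n$ times (4) to $y\mapsto y^{\otimes l}$, and expand each atom $y$ of $\nu_i$ around $x^{(i)}$. The terms with at least two factors $y-x^{(i)}$ are rank-one tensors of total norm at most $C\|y-x^{(i)}\|^2$. Consequently,
$$n\sum_jw_jy_j^{\otimes l}=\mathsf J+\mathsf E,$$
where $\mathsf E$ is a finite sum of rank-one tensors of total norm at most $C\lambda n$. The entry of $\mathsf J$ associated with a monomial $\phi$ is
$$\sum_i\big[a_i\phi(x^{(i)})+\langle\beta_i,\nabla\phi(x^{(i)})\rangle\big].\tag{6}$$

We use Maurey's sampling argument [12]. Draw $\lceil\lambda n\rceil$ terms of $\mathsf E$ independently, with probabilities proportional to their norms, and form the unbiased estimate $\mathsf E'$. Its mean squared Frobenius error is at most $(C\lambda n)^2/(\lambda n)$. For some outcome, the tensor $\mathsf T=n\sum_jw_jy_j^{\otimes l}-\mathsf E'$ has rank at most $3\lambda n$, and $\Delta=\mathsf T-\mathsf J$ satisfies $\|\Delta\|_F^2\le C\lambda n$.

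*Step 3: a linear system for $U$.* If $i'\sim i$ differ in position $j$, let $\beta_{ii'}$ be the $z_{j,i'_j}$-coordinate of $\beta_i$. A monomial with two vanishing factors has zero gradient, so (6) gives
$$\mathsf J_{ii'}=\beta_{ii'}+\beta_{i'i},\qquad\mathsf J_i=a_iu^{(i)}+\gamma_i+\sum_{i'\sim i}\beta_{i'i}u^{(i')}.$$
Here $\gamma_i$ is the derivative of $z_{[i]}u$ at $x^{(i)}$ in the direction $\beta_i$, and $\|\gamma_i\|\le C\|\beta_i\|$.

Order $\mathcal I$ so that $i'\succ i$ implies $a_{i'}\ge a_i$. We have no upper bound on the $a_i$, and the purpose of (2) is to cancel the contributions of heavier neighbors. Indeed, with both sums restricted to $i'\sim i$,
$$\sqrt{a_i}\,(WU-V)_i=\sum_{i'\succ i}(\beta_{ii'}+\Delta_{ii'})u^{(i')}-\sum_{i'\prec i}\beta_{i'i}u^{(i')}-\gamma_i-\Delta_i.$$
Lemma 5(i), applied to the $k$ lines through $i$, gives $\|\sum_{i'\sim i}t_{i'}u^{(i')}\|^2\le C\sum t_{i'}^2$ for all real $t_{i'}$. Since $a_i\ge1$, and $a_i\ge a_{i'}$ for $i'\prec i$,
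$$\|(WU-V)_i\|^2\le C\Big(\frac{\|\beta_i\|^2}{a_i}+\|\Delta_i\|^2+\sum_{i'\sim i}\Big[\frac{\beta_{i'i}^2}{a_{i'}}+\Delta_{ii'}^2\Big]\Big).$$
Summing over $i$ and using (5) proves the first part of (3).

*Step 4: invertibility.* Write $W=(I+M)\operatorname{diag}(\sqrt{a_i})$. The nonzero entries of $M$ satisfy
$$M_{ii'}^2=\frac{\mathsf T_{ii'}^2}{a_ia_{i'}}\le3\Big(\frac{\beta_{ii'}^2}{a_i}+\frac{\beta_{i'i}^2}{a_{i'}}+\Delta_{ii'}^2\Big).$$
Hence $\|M\|_F^2\le C\lambda n\le n/8$, and $M$ has at most $n/2$ singular values above $1/2$. It follows that at least $n/2$ singular values of $I+M$ are at least $1/2$.

Let $\Pi$ project onto the corresponding right singular vectors, so that $\|(I+M)v\|\ge\|\Pi v\|/2$. Fact B and $a_i\ge1$ give the second part of (3). Note that $8$ divides $n$. ∎

*Proof of Proposition 3.* Let $\lambda=Q^{-2}$ for a large integer $Q$. We bound the probability that $U$ satisfies the conclusion of Lemma 6. Fix $S$ and $\succ$, and condition on the rows $U_{S^c}$. The remaining rows $U_S$ have $n_1=nb/8$ entries.

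Let $\xi$ list the factor vectors of $\lfloor3\lambda n\rfloor$ rank-one tensors with sum $\mathsf T$. Append $2n$ free real variables standing for $\sqrt{a_i}$ and $1/\sqrt{a_i}$. For large $Q$ and $b$, the length of $\xi$ is
$$n_2\le3l^2\lambda nb+2n\le n_1/2.$$
The entries of $W$ and $V$ are polynomials of degree at most $l+1$ in $\xi$. With $W_S$ denoting the columns indexed by $S$, consider the system
$$(W_S^TW_S+\lambda I)X=W_S^T(V-W_{S^c}U_{S^c}).\tag{7}$$
It has exactly one solution $X(\xi)$ for every real $\xi$. It therefore defines an algebraic set of real dimension $n_2$ in $\mathbb R^{n_1+n_2}$, by equations of degree at most $2l+3$. This set does not depend on $U_S$.

Consider the $s\le3Qn_1$ polynomials $\sqrt bX_{it}-j/Q$, for integers $|j|\le Q$. By Fact C, their number of sign patterns on this set is at most
$$C^{n_1}\sum_{j\le n_2}\binom sj4^j\le C^{n_1}Q^{n_2}(1+4/Q)^s\le(C\sqrt Q)^{n_1}.$$
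A sign pattern determines each entry of $\sqrt bX$, clipped to $[-1,1]$, to within $1/Q$.

If (3) holds for some $\xi$, then (7) gives
$$X(\xi)-U_S=(W_S^TW_S+\lambda I)^{-1}\big[W_S^T(V-WU)-\lambda U_S\big],$$
and hence
$$\|X(\xi)-U_S\|_F\le\sqrt{32}\,\|V-WU\|_F+32\lambda\sqrt n\le C\sqrt{\lambda n}.$$
Clipping does not increase the distance to $\sqrt bU_S\in[-1,1]^{n_1}$. So this uniformly distributed point lies in one of at most $(C\sqrt Q)^{n_1}$ fixed balls of radius $C\sqrt{n_1}/Q$. Each ball has volume at most $(C/Q)^{n_1}$. Summing over $S$ and $\succ$ bounds the probability by
$$2^n\,n!\,(C/\sqrt Q)^{nb/8}.$$

Fix $Q$ with $C/\sqrt Q\le1/e$. The bound is then at most $\exp(n(1+k\log b-b/8))$, which is below $1/2$ for large $b$. Some $U$ therefore satisfies the conclusions of Lemma 5 and violates that of Lemma 6. For this $U$, the required $q$ exists for any $\lfloor\lambda n\rfloor$ points. Dividing $P$ and $q$ by a constant makes $P\le1$ and finishes the proof. ∎

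## V. Matching Accelerated Methods

### A. Replacing the Grid

**Lemma 7.** *Let $\pi$ be a finitely supported probability measure on $[h',1-h']^d$.*

*(a) On $\mathcal P_l$, $\pi$ equals a linear combination of $O(d^{l-1})$ evaluations in $[0,1]^d$.*

*(b) Some probability measure $\nu$ on $[0,1]^d$ satisfies $c\,\pi(q)\le\nu(q)\le C\pi(q)$ for every cubic $q$ that is nonnegative on $[0,1]^d$. On $\mathcal P_3$, it equals a linear combination of $2d+1$ evaluations in $[0,1]^d$.*

*In both parts, the absolute values of the coefficients sum to at most $C_d$.*

*Proof.* (a) Expanding at the center $x_0$ of the cube gives $\pi(q)=q(x_0)+\sum_{s=1}^l\langle\nabla^sq(x_0),\mathsf M_s\rangle$, for moment tensors $\mathsf M_s$ with entries in $[-1,1]$. Slice $\mathsf M_s$ along its first $s-1$ indices. The $s$-th term becomes a sum of $d^{s-1}$ derivatives $\partial_{v_1}\cdots\partial_{v_s}q(x_0)$ with $v_j\in[-1,1]^d$. By interpolation, each is a fixed linear combination of the values $q(x_0+\sum_jt_jv_j)$, where every $t_j$ takes $l+1$ equally spaced values in $[0,1/(2l)]$.

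(b) Let $X\sim\pi$ have mean $\bar x$ and covariance $\Sigma$. Write
$$\phi(t)=\mathbb E\,q(\bar x+t(X-\bar x))=\phi_0+\phi_2t^2+\phi_3t^3.$$
Let $\nu$ be the law of $\bar x+t(X-\bar x)$, with $t$ independent and uniform on $\{-h',0,h'\}$. The values $\phi(-h'),\phi(0),\phi(h')$ are nonnegative, have mean $\nu(q)$, and determine $\phi$ linearly. Hence $\pi(q)=\phi(1)\le C\nu(q)$.

For the converse, let $g$ be a univariate cubic that is nonnegative on $[-h',1+h']$. If $g(0)=g(1)=0$, then $g$ has two double roots and is zero. By compactness, every such nonnegative cubic satisfies $g(1/2)\le C(g(0)+g(1))$. Restricting $q$ to a line gives
$$q\big((y+y')/2\big)\le C\big(q(y)+q(y')\big),\qquad y,y'\in[h',1-h']^d.$$
The expectation of $q$ at the mean of $j$ independent copies of $X$ is $\phi_0+\phi_2/j+\phi_3/j^2$. By the last inequality, it lies in $[0,C\pi(q)]$ for $j=1,2,4$. These three values also determine $\phi$ linearly, so $\nu(q)\le C\pi(q)$.

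Finally, $\nu(q)=q(\bar x)+\frac{h'^2}3\langle\nabla^2q(\bar x),\Sigma\rangle$. Central differences with step $h'$ along unit eigenvectors of $\Sigma$ compute this exactly for cubics. ∎

By Assumption 2 and Taylor's theorem, $\nabla_\theta f(\cdot;\theta)$ is uniformly within $C_d\sqrt pL_2$ of a polynomial map of degree $l$. Part (a) therefore gives $\nabla F$ from $O(d^{l-1})$ calls, with error at most
$$G\triangleq C_d\sqrt p\,L_2.$$

For $l=3$, let $\hat F=\int f(x;\cdot)\,d\nu(x)$. This function is $\mu$-strongly convex and $L_1$-smooth, and part (b) gives $\nabla\hat F$ with error $G$ from $2d+1$ calls. Integrating gradients along a segment shows that the nonnegative function $x\mapsto D_{f(x;\cdot)}(\theta',\theta)$ is within $2G\|\theta'-\theta\|$ of a cubic. Adding this amount to the cubic makes it nonnegative. Part (b) then gives, at every pair $(\theta',\theta)$,
$$D_F\le C\big(D_{\hat F}+G\|\theta'-\theta\|\big),\qquad D_{\hat F}\le C\big(D_F+G\|\theta'-\theta\|\big).\tag{8}$$

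For SOS losses, apply Fact D to the vectors of monomials of degree at most $\lfloor l/2\rfloor$ at the samples, and normalize the weights. The resulting weighted risk $\hat F$ has $O(d^{\lfloor l/2\rfloor})$ terms and satisfies (8) with $G=0$.

### B. Inner Solvers

For a $\kappa$-strongly convex $\Phi$, a *halving step with noise $\zeta$* maps any $\theta$ to a point $\theta^+$ with
$$\|\theta^+-\theta_\Phi\|\le\tfrac12\|\theta-\theta_\Phi\|+\zeta/\kappa.$$
If $\Phi$ is $L$-smooth, Fact A with $K=\lceil4\sqrt{L/\kappa}\rceil$ gives one with noise $10G$. The next lemma is the recursive regularization of [15], [16], with the noise tracked.

**Lemma 8.** *Let $\Phi$ be $\kappa$-strongly convex and $\chi\kappa$-smooth, with $\chi\ge2$, and fix a constant $\tau\in(0,1)$. For $0\le s\le\bar s=\lceil\log_2\chi\rceil$, put $\kappa_s=2^s\kappa$. Suppose halving steps with modulus $\kappa_s$ and noise $\zeta$ are available for $\Phi+\frac{\kappa_s-\kappa}2\|\cdot\|^2$ plus any affine function. Then, from any $y$, $O(1)$ steps at each level $s$ produce $\theta$ with*
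$$\|\nabla\Phi(\theta)\|\le\tau\kappa\|y-\theta_\Phi\|+C\zeta\log\chi.$$
*In particular, $O(\sqrt\chi)$ gradients with error $G$ achieve this with $\zeta=10G$.*

*Proof.* Set $\Phi_0=\Phi$ and $\Phi_{s+1}=\Phi_s+\frac{\kappa_s}2\|\cdot-\theta_s\|^2$. Obtain $\theta_0$ from $y$ by $\lceil\log_2(10/\tau)\rceil$ halving steps for $\Phi_0$. Obtain $\theta_{s+1}$ from $\theta_s$ by two halving steps for $\Phi_{s+1}$.

Let $r_s=\|\theta_s-\theta_{\Phi_s}\|$. The minimizer of $\Phi_{s+1}$ is within $r_s$ of $\theta_s$. Hence $\kappa_{s+1}r_{s+1}\le\kappa_sr_s/2+2\zeta$ and $\|\theta_{s+1}-\theta_s\|\le r_s+r_{s+1}$. Since $\Phi_{\bar s}$ is $2\kappa_{\bar s}$-smooth,
$$\|\nabla\Phi(\theta_{\bar s})\|\le2\kappa_{\bar s}r_{\bar s}+\sum_{s<\bar s}\kappa_s\|\theta_{\bar s}-\theta_s\|\le5\sum_{s\le\bar s}\kappa_sr_s\le10\kappa r_0+20\zeta\bar s.$$
Now use $r_0\le\frac\tau{10}\|y-\theta_\Phi\|+2\zeta/\kappa$. With Fact A, level $s$ costs $O(\sqrt{\chi/2^s})$ gradients, and these costs sum to $O(\sqrt\chi)$. ∎

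We use $\hat F$ as a preconditioner, in the sense of relative smoothness [17].

**Lemma 9.** *Let $\Phi$ and $\Psi$ be $\kappa$-strongly convex and $\chi\kappa$-smooth, with $\chi\ge2$. Suppose that $\nabla\Psi$ is available with error $G$ and that, for a constant $\alpha\in(0,1)$,*
$$\alpha D_\Psi-G^2/\kappa\le D_\Phi\le D_\Psi+G^2/\kappa.$$
*Then one exact gradient of $\Phi$ and $O(\sqrt\chi)$ inexact gradients of $\Psi$ map any $\theta$ to $\theta^+$ with*
$$D_\Psi(\theta_\Phi,\theta^+)\le(1-\alpha/2)D_\Psi(\theta_\Phi,\theta)+CG^2\log^2\chi/\kappa.$$

*Proof.* Let $h=\langle\nabla\Phi(\theta),\cdot\rangle+D_\Psi(\cdot,\theta)$ and $D=D_\Psi(\theta_\Phi,\theta)$. For any $w$, the three-point identity and the strong convexity of $\Phi$ give
$$\begin{aligned}D_\Psi(\theta_\Phi,w)&=D-D_\Phi(\theta_\Phi,\theta)+D_\Phi(w,\theta)-D_\Psi(w,\theta)\\&\quad+\Phi(\theta_\Phi)-\Phi(w)+\langle\nabla h(w),w-\theta_\Phi\rangle\\&\le(1-\alpha)D+2G^2/\kappa+\|\nabla h(w)\|^2/(2\kappa).\end{aligned}$$
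Taking $w=\theta_h$ and using the strong convexity of $\Psi$ gives $\kappa\|\theta-\theta_h\|^2\le8D+8G^2/\kappa$.

The gradient of $h$ is available with error $2G$. Apply Lemma 8 to $h$ from $\theta$, with $\tau=\sqrt\alpha/4$. Its output satisfies $\|\nabla h(\theta^+)\|^2/(2\kappa)\le\alpha D/2+CG^2\log^2\chi/\kappa$. Taking $w=\theta^+$ proves the claim. ∎

### C. Oracle Complexity

**Theorem 10.** *For polynomial losses and any data in $[h',1-h']^d$, deterministic methods reach accuracy $\varepsilon$ with the following numbers of calls:*

*(a) $O\big(d^{l-1}\sqrt\sigma\log(\mu R^2/\varepsilon)\big)$ for every $l\ge1$;*

*(b) $O\big((d\sqrt\sigma+d^2)\log(L_1R^2/\varepsilon)\big)$ for $l=3$;*

*(c) $O\big((d^{\lfloor l/2\rfloor}\sqrt\sigma+d^{l-1})\log(L_1R^2/\varepsilon)\big)$ for SOS losses.*

*Proof.* Here $G=0$, so $\nabla F$ is computed exactly from $O(d^{l-1})$ calls. By Fact A, $\lceil4\sqrt\sigma\rceil$ steps from $\theta_0$ give a gap of at most $\frac\mu8\|\theta_0-\theta^\star\|^2\le\frac14(F(\theta_0)-F^\star)$. Starting at $0$ and restarting proves (a).

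For (b) and (c), (8) lets us iterate Lemma 9 with $\Phi=F$, $\Psi=C\hat F$ and $\kappa=\mu$. We have $D_\Psi(\theta^\star,0)\le CL_1R^2$ and $F(\theta)-F^\star\le\sigma D_\Psi(\theta^\star,\theta)$. Since $\sigma\le L_1R^2/\varepsilon$, it suffices to run $O(\log(L_1R^2/\varepsilon))$ iterations. ∎

Suppose $p$ is at least as large as these bounds. Then (a) matches Theorem 4 for $l\ne3$. If also $\varepsilon\le\mu R^2/\sigma$, then (b) matches it for $\sigma\ge d^2$, and (c) matches it for $\sqrt\sigma\ge d^{\lceil l/2\rceil-1}$.

When $L_2>0$ the cheap gradients are biased. We correct the bias in an accelerated proximal loop of Monteiro–Svaiter type [18]. As in gradient sliding [19], expensive gradients are needed only rarely.

**Algorithm 1: Outer loop.** *Require:* $\theta_0$ and $\kappa\in[\mu,L_1]$. Set $z_0=\theta_0$, $A_0=0$ and $K=\lceil4\sqrt{\kappa/\mu}\rceil$. For $t=0,\dots,K-1$:

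1. Find $\alpha_t>0$ with $\kappa\alpha_t^2=A_t+\alpha_t\triangleq A_{t+1}$. Set $y_t=(A_t\theta_t+\alpha_tz_t)/A_{t+1}$.
2. Obtain $\theta_{t+1}$ by applying Lemma 8 to $\Phi=F+\frac\kappa2\|\cdot-y_t\|^2$, from $y_t$, with $\tau=1/4$.
3. Set $z_{t+1}=z_t-\alpha_t\nabla F(\theta_{t+1})$.

*Return* $\theta_K$.

**Theorem 11.** *Let Assumptions 1–3 hold, let the data lie in $[h',1-h']^d$, and put $\Gamma=C_d\big(1+pL_2^2/(\mu\varepsilon)\big)^{1+d/(2\eta)}$. For $l\ne3$, a deterministic method reaches accuracy $\varepsilon$ with*
$$O\Big(\big(N^\star\sqrt\sigma+\Gamma\log^6\sigma\big)\log\frac{\mu R^2}\varepsilon\Big)$$
*calls. For $l=3$, the same holds with $N^\star\sqrt\sigma\log\sigma$ in place of $N^\star\sqrt\sigma$.*

*Proof.* We first compress the data. Divide the cube into $m^d$ equal cells. In each cell, Carathéodory's theorem gives at most $\dim\mathcal P_l$ samples with nonnegative weights that reproduce the moments up to degree $l$. By Taylor's theorem, this changes $\nabla F$ by at most $\delta=C_d\sqrt pL_2m^{-\eta}$.

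Take the least $m$ with $\delta^2\le\mu\varepsilon/4$. The minimizer moves by at most $\delta/\mu\le R$. An $\varepsilon/4$-solution of the weighted problem has an original gap $E\le\varepsilon/4+\delta\sqrt{2E/\mu}$, which implies $E\le\varepsilon$. After changing $R$ and $\varepsilon$ by constant factors, we may thus assume that an exact gradient of $F$ costs
$$n_0\le C_d\big(1+pL_2^2/(\mu\varepsilon)\big)^{d/(2\eta)}$$
calls.

Next we implement Step 2. For $l\ne3$, Lemma 7(a) and Fact A do so with $O(N^\star\sqrt{L_1/\kappa})$ calls and $\zeta=10G$.

For $l=3$, the objective at level $s$ is $F+\frac{\kappa_s}2\|\cdot\|^2$ plus an affine function. By (8) and $Gr\le\kappa_sr^2/2+G^2/(2\kappa_s)$, Lemma 9 applies to it with $\Psi=C(\hat F+\frac{\kappa_s}2\|\cdot\|^2)$ and $CG$ in place of $G$. Then $O(\log\sigma)$ applications form a halving step with $\zeta=CG\log\sigma$. Summing over the levels, Step 2 costs $O(d\sqrt{L_1/\kappa}\log\sigma+n_0\log^2\sigma)$ calls.

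In both cases, Lemma 8 and $\|y_t-\theta_\Phi\|\le\|y_t-\theta_{t+1}\|+\|\nabla\Phi(\theta_{t+1})\|/\kappa$ give
$$\|\nabla\Phi(\theta_{t+1})\|^2\le\kappa^2\|\theta_{t+1}-y_t\|^2+CG^2\log^4\sigma.\tag{9}$$

Let $E_t=A_t(F(\theta_t)-F^\star)+\frac12\|z_t-\theta^\star\|^2$ and $g=\nabla F(\theta_{t+1})$. By convexity,
$$\begin{aligned}E_{t+1}-E_t&\le A_{t+1}\Big(\langle g,\theta_{t+1}-y_t\rangle+\frac{\|g\|^2}{2\kappa}\Big)\\&=\frac{A_{t+1}}{2\kappa}\Big(\|\nabla\Phi(\theta_{t+1})\|^2-\kappa^2\|\theta_{t+1}-y_t\|^2\Big).\end{aligned}$$
Summing, and using (9) and $A_K\ge K^2/(4\kappa)$, we obtain
$$F(\theta_K)-F^\star\le\frac\mu8\|\theta_0-\theta^\star\|^2+\frac{C_2G^2\log^4\sigma}{\sqrt{\kappa\mu}}$$
for a constant $C_2$.

Choose $\sqrt{\kappa/\mu}=1+2C_2G^2\log^4\sigma/(\mu\varepsilon)$. The last term is then at most $\varepsilon/2$, so $O(\log(\mu R^2/\varepsilon))$ restarts suffice. Multiplying the cost of one iteration by $K$ and by the number of restarts gives the stated bound.

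If this choice has $\kappa>L_1$, use the restarted fast gradient method with exact gradients instead. Each restart then costs $O(n_0\sqrt\sigma)=O(n_0\sqrt{\kappa/\mu})$ calls, which is within the bound. ∎

## VI. Discussion

Theorem 11 qualifies Remark 1 of [2]. An accurate gradient is not needed at every step, so the grid size need not multiply $\sqrt\sigma$. Theorem 4 identifies the factor that must remain. For $L_2>0$, the two bounds match when $p$ is large and $\Gamma\log^6\sigma\le N^\star\sqrt\sigma$, up to $\log\sigma$ if $l=3$. This occurs, for example, when $pL_2^2/(\mu\varepsilon)$ stays bounded while $\sigma$ and $p$ grow. We have not optimized $\Gamma$.

The exponent $l-1$ also appears when one counts the parameters of an exact integration rule, but that count does not determine the cost of optimization. For cubics, exact rules need order $d^2$ nodes in general, while an accelerated step costs only order $d$. For quartics, the cost is $d^2$ on SOS losses and $d^3$ in general. The known gap between nonnegative polynomials and sums of squares [7] thus has a counterpart in oracle complexity. In particular, no construction with SOS losses can prove the first part of Theorem 4 for $l\ge4$.

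Our upper bounds count oracle calls in exact arithmetic. The weights of Lemma 7 are signed, and we make no claim about numerical stability.

## VII. Conclusions and Future Work

We determined the order in $d$ of the cost of an accelerated step for deterministic methods, polynomial losses of fixed degree, and large parameter dimension. It is $d^{l-1}$ for $l\ne3$. For $l=3$ it is $d$, once $\sigma$ is large and $\varepsilon$ is small. The same coefficient of $\sqrt\sigma$ is attainable on the Hölder class, up to a factor $\log\sigma$ for $l=3$.

The lower bound does not cover randomized methods, since the resisting oracle chooses each polynomial after seeing the queries. Their dependence on $d$ remains open. So do the cases of small $p$ and of a degree that grows with $d$, and the explicit construction of the data in Proposition 3.
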